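# A Short Proof of Generic Partial Smoothness for Semialgebraic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte, Daniilidis, and Lewis proved that a generic linear function on a nonempty compact convex semialgebraic set has a unique maximizer, that this maximizer is nondegenerate and satisfies quadratic decay, and that it moves smoothly on a locally unique manifold relative to which the set is partly smooth. We give a short proof of the full theorem. The feasible region is divided into finitely many manifolds before any objective is chosen, and one inequality shows that the piece containing a generic maximizer is the active manifold. The proof uses neither Sard's theorem nor the constant rank theorem. It also covers unbounded closed convex semialgebraic sets, for almost all objectives with finite optimal value, with quadratic decay on bounded subsets.

*Key words:* convex optimization; partial smoothness; active manifold; quadratic decay; generic; semialgebraic

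*MSC subject classification:* Primary: 90C31; secondary: 14P10, 49K40

## 1. Introduction

Sensitivity analysis works best when the solutions of nearby problems fill out a smooth surface, such as the one cut out by the active constraints of a nonlinear program. Wright's identifiable surfaces [14] and Lewis's partly smooth sets [7] describe this situation without reference to constraints. It is then natural to ask how often it occurs. Spingarn and Rockafellar [12] showed that second-order sufficient conditions are generic in nonlinear programming. Bolte, Daniilidis, and Lewis [1, Theorem 5.1] proved an intrinsic counterpart for linear optimization over a compact convex semialgebraic set. Their theorem is our subject.

The proof in [1] obtains quadratic decay from Alexandrov's theorem, and nondegeneracy from Larman's theorem on the boundaries of faces. It then stratifies the solution map into pieces of constant rank. Continuity of the normal cone follows from a density argument and a study of each stratum in local coordinates.

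The simplest later proof known to us is that of Drusvyatskiy, Ioffe, and Lewis [3, Corollary 4.8], sketched earlier in [8]. It applies far more generally, to all lower semicontinuous semialgebraic functions. It combines the dimension theorem for subdifferential graphs [4] with a theorem of Sard type, and builds the manifold by constant rank stratification. It then quotes two further results: that strong regularity implies quadratic growth at minimizers, and that identifiability is equivalent to partial smoothness with nondegeneracy [5]. Lewis and Liang [9] develop the constant rank viewpoint further. The notion of partial smoothness in [3, 9] requires continuity only for normals near the given objective. The theorem in [1] asserts continuity of the whole normal cone, which is a strictly stronger property (Example 4.1).

Both proofs construct the active manifold as an image of the solution map. We choose the manifolds first, dividing the feasible region into finitely many along which the normal cone is continuous. Near a generic objective, the support function is $C^2$ and the maximizer stays in one piece. Smoothness of the support function gives quadratic decay. A small perturbation normal to the piece cannot overcome this decay, so it leaves the maximizer fixed. This observation, inequality (4) below, gives nondegeneracy and sharpness together. Beyond calculus and elementary convex analysis, we need only four textbook facts about semialgebraic sets, stated in §3.

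Several ingredients are known, and we reprove all of them.

- Proposition 2.1 is the duality argument of [1, Proposition 2.2], with Taylor's theorem in place of Alexandrov's.
- Proposition 3.1 is essentially [4, Proposition 2.28], proved there by Hardt triviality; see also Daniilidis and Pang [2]. Our proof uses the standard device of selecting counterexamples semialgebraically.
- Proposition 4.1 is a special case of the equivalence in [5].
- Proposition 4.2 is a special case of the uniqueness theorem of Hare and Lewis [6], argued in the manner of [5, Lemma 2.3].

Comparing normals to a set with normals to its strata is also familiar [4, 10]. The contribution here is the order of the argument and the use of inequality (4), which together replace the constant rank analysis, the separate proof of nondegeneracy, and the theory of identifiability.

## 2. Preliminary results

Throughout, $F\subset\mathbf R^n$ is nonempty, closed, and convex, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We study the problem $\max_F\langle c,\cdot\rangle$. The *support function* of $F$ and the *normal cone* at $\bar x\in F$ are

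$$\sigma_F(c)=\sup_F\langle c,\cdot\rangle,\qquad N_F(\bar x)=\{c:\langle c,x-\bar x\rangle\le 0\text{ for all }x\in F\}.$$

Thus $\bar x$ is a maximizer exactly when $c\in N_F(\bar x)$. It is *nondegenerate* when $c$ lies in the relative interior $\operatorname{ri}N_F(\bar x)$.

The set of maximizers is the subdifferential $\partial\sigma_F(c)$. This set is nonempty in the interior of the domain of $\sigma_F$, and equals $\{\nabla\sigma_F(c)\}$ wherever $\sigma_F$ is differentiable [11, Corollary 23.5.3, Theorems 23.4 and 25.1]. We write $x_c$ for the maximizer when it is unique.

**Proposition 2.1 (Quadratic Decay).** *Suppose $\sigma_F$ is finite and $C^2$ near $c$. Then for every $R>0$ there exists $\delta>0$ such that*

$$\langle c,x-x_c\rangle\le-\delta|x-x_c|^2\quad\text{for all }x\in F\cap B(x_c,R).\tag{1}$$

**Proof.** We have $\sigma_F(c)=\langle c,x_c\rangle$ and $\nabla\sigma_F(c)=x_c$. By Taylor's theorem there exist $\varepsilon,\rho>0$ such that

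$$\langle c+u,x\rangle\le\sigma_F(c+u)\le\langle c+u,x_c\rangle+\rho|u|^2\quad\text{for }x\in F,\ |u|\le\varepsilon.$$

For $x\in F\cap B(x_c,R)$, take $u=t(x-x_c)$ with $t=\min\{\varepsilon/R,\,1/(2\rho)\}$. Rearranging gives (1) with $\delta=t-\rho t^2>0$. □

## 3. Semialgebraic sets and decomposition

A set is *semialgebraic* if it is a finite union of sets each described by finitely many polynomial equations and inequalities. A mapping, single-valued or set-valued, is semialgebraic if its graph is. Manifolds are always embedded submanifolds of Euclidean space. We use the following facts, all found in van den Dries [13].

- **(S1) Tarski–Seidenberg** (Chapter 2). A set defined by a first-order formula from semialgebraic sets is semialgebraic.
- **(S2) Choice** (Chapter 6, §1). A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection.
- **(S3) Decomposition** (Chapter 7, §3). If $f\colon X\to\mathbf R^m$ is semialgebraic, then $X$ has a finite partition into semialgebraic $C^2$ manifolds on each of which $f$ is $C^2$.
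- **(S4) Dimension** (Chapter 4, §1). The largest dimension of a piece in such a partition depends only on $X$, and is denoted $\dim X$ (with $\dim\emptyset=-\infty$). Dimension is monotone under inclusion, a finite union has the largest dimension of its members, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$.

A mapping $T\colon X\rightrightarrows\mathbf R^m$ is *inner semicontinuous* at $x\in X$ if every $v\in T(x)$ satisfies

$$\operatorname{dist}(v,T(y))\to0\quad\text{as }y\to x\text{ in }X.\tag{2}$$

It is *continuous* at $x$ if, in addition, $y_k\to x$ and $T(y_k)\ni v_k\to v$ imply $v\in T(x)$. The mapping $N_F$ always has this second property, as one sees by taking limits in its definition. For $N_F$ and its restrictions, continuity therefore means inner semicontinuity.

**Proposition 3.1 (Semicontinuous Decomposition).** *If $T\colon X\rightrightarrows\mathbf R^m$ is semialgebraic with nonempty values, then $X$ has a finite partition into semialgebraic $C^2$ manifolds such that the restriction of $T$ to each is inner semicontinuous.*

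**Proof.** We use induction on $\dim X$, the empty case being trivial. Let $Y$ be the set of points $x\in X$ at which some $v\in T(x)$ violates (2). By (S1) and (S2), $Y$ is semialgebraic, and $T$ has a semialgebraic selection $f$ such that $f(x)$ violates (2) whenever $x\in Y$. Since

$$\operatorname{dist}(f(x),T(y))\le|f(x)-f(y)|,$$

the function $f$ is discontinuous at every point of $Y$.

Apply (S3) to $f$, obtaining pieces $X_j$. Near a point of $X$ outside all the sets $\overline{X_j}\setminus X_j$, the set $X$ coincides with a single piece, so $f$ is continuous at that point. Hence $Y\subset\bigcup_j(\overline{X_j}\setminus X_j)$, and $\dim Y<\dim X$ by (S4).

Partition $Y$ by applying the induction hypothesis to $T|_Y$. Partition $X\setminus Y$ into manifolds by (S3); these pieces qualify because (2) is inherited by restrictions. □

## 4. Partial smoothness

Near any of its points $\bar x$, a $C^2$ manifold $\mathcal M$ is the zero set of a $C^2$ map $G$ whose derivative $A=dG(\bar x)$ is surjective. The *normal space* $N_{\mathcal M}(\bar x)$ is the range of $A^T$. We adopt the definition of partial smoothness used in [1].

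**Definition 4.1.** The set $F$ is *partly smooth* at $\bar x$ relative to a set $\mathcal M\subset F$ containing $\bar x$, called an *active manifold*, when three conditions hold:

(i) $\mathcal M$ is a $C^2$ manifold near $\bar x$;

(ii) *continuity:* the restriction of $N_F$ to $\mathcal M$ is continuous at $\bar x$;

(iii) *sharpness:* $N_F(\bar x)-N_F(\bar x)=N_{\mathcal M}(\bar x)$.

The next result is the main step.

**Proposition 4.1 (Nondegeneracy and Sharpness).** *Suppose $\sigma_F$ is finite and $C^2$ on an open neighborhood $U$ of $c$, and a $C^2$ manifold $\mathcal M\subset F$ contains $x_{c'}$ for all $c'\in U$. Then the point $\bar x=x_c$ satisfies*

$$c\in\operatorname{ri}N_F(\bar x)\qquad\text{and}\qquad N_F(\bar x)-N_F(\bar x)=N_{\mathcal M}(\bar x).$$

**Proof.** Take $G$ and $A$ as above. For $y\in\mathcal M$ near $\bar x$, Taylor's theorem and the equations $G(y)=G(\bar x)=0$ give $A(y-\bar x)=O(|y-\bar x|^2)$. Each $w\in N_{\mathcal M}(\bar x)$ equals $A^T\lambda$ with $\lambda=(AA^T)^{-1}Aw$. Hence there exists $K>0$ such that

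$$\langle w,y-\bar x\rangle\le K|w|\,|y-\bar x|^2\quad\text{for all }w\in N_{\mathcal M}(\bar x)\text{ and all }y\in\mathcal M\text{ near }\bar x.\tag{3}$$

Let $w\in N_{\mathcal M}(\bar x)$ be small, and put $y=x_{c+w}$. This point lies in $\mathcal M$, and it is near $\bar x$ because $\nabla\sigma_F$ is continuous. Optimality of $y$, together with (3) and (1) for $R=1$, gives

$$0\le\langle c+w,\,y-\bar x\rangle\le(K|w|-\delta)\,|y-\bar x|^2.\tag{4}$$

Once $|w|<\delta/K$, this forces $y=\bar x$, so $c+w\in N_F(\bar x)$.

On the other hand, every $v\in N_F(\bar x)$ lies in $N_{\mathcal M}(\bar x)$, because $\bar x$ maximizes $\langle v,\cdot\rangle$ over $\mathcal M$. So the cone $N_F(\bar x)$ lies in the subspace $N_{\mathcal M}(\bar x)$ and contains a neighborhood of $c$ in that subspace. Both conclusions follow. □

**Proposition 4.2 (Local Uniqueness).** *Under the assumptions of Proposition 4.1, if $F$ is partly smooth at $\bar x$ relative to a set $\mathcal M'$, then $\mathcal M'$ and $\mathcal M$ coincide near $\bar x$.*

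**Proof.** Since $c\in N_F(\bar x)$, continuity along $\mathcal M'$ shows that for every $y\in\mathcal M'$ near $\bar x$, the cone $N_F(y)$ contains some $c'\in U$. Then $y=x_{c'}\in\mathcal M$. Thus $\mathcal M'\subset\mathcal M$ near $\bar x$. Both manifolds have normal space $N_F(\bar x)-N_F(\bar x)$ at $\bar x$, so their dimensions agree. By the inverse function theorem, applied to the inclusion, they coincide near $\bar x$. □

The following example is not needed for the proof. It shows that continuity does not follow from the assumptions of Proposition 4.1, even when the solution map has constant rank.

**Example 4.1.** Following [1, Example 4.2], let

$$F=\{(u,v,w)\in B(0,1):v\ge0,\ w\ge0,\ v+w\ge u^2\}.$$

Consider $c=(a,-b,-d)$ near $(0,-1,-2)$. On $F$ we have $au-bv-dw\le au-bu^2$, with equality exactly when $w=0$ and $v=u^2$. Hence $x_c=(t,t^2,0)$ with $t=a/(2b)$. The solution map is analytic, has constant rank one, and takes its values on a parabola.

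For small $t\ne0$, the direction $z=(0,-1,1)$ is feasible at $(t,t^2,0)$, so every normal there has nonpositive inner product with $z$. The vector $(0,-1,0)\in N_F(0)$ has inner product $1$ with $z$. Continuity along the parabola therefore fails at the origin. By Proposition 4.2, $F$ is not partly smooth there relative to any set. □

## 5. Main result

We can now prove [1, Theorem 5.1].

**Theorem 5.1 (Generic Partial Smoothness).** *Let $F\subset\mathbf R^n$ be nonempty, compact, convex, and semialgebraic. There exist a finite partition of $F$ into semialgebraic $C^2$ manifolds and a dense open semialgebraic set $\Omega\subset\mathbf R^n$, of full measure and invariant under positive scaling, such that the following hold for each $c\in\Omega$.*

(i) *The problem $\max_F\langle c,\cdot\rangle$ has a unique maximizer $x_c$. It is nondegenerate, and for some $\delta>0$,*

$$\langle c,x_c\rangle\ge\langle c,x\rangle+\delta|x-x_c|^2\quad\text{for all }x\in F.$$

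(ii) *The set $F$ is partly smooth at $x_c$ relative to the piece $\mathcal M_c$ of the partition that contains $x_c$.*

(iii) *Every active manifold at $x_c$ coincides with $\mathcal M_c$ near $x_c$, and $\mathcal M_{c'}=\mathcal M_c$ for all $c'$ near $c$.*

(iv) *Near $c$, the map $c'\mapsto x_{c'}$ is $C^1$ and takes its values in $\mathcal M_c$.*

**Proof.** The mapping $N_F\colon F\rightrightarrows\mathbf R^n$ is semialgebraic by (S1), and its values contain zero. Proposition 3.1 partitions $F$ into semialgebraic $C^2$ manifolds $\mathcal M^1,\dots,\mathcal M^p$ along each of which $N_F$ is continuous.

*Step 1. The generic set.* Let $j(c)$ be the least index $j$ such that $\mathcal M^j$ contains a maximizer of $\langle c,\cdot\rangle$ over $F$. The map $c\mapsto(\sigma_F(c),j(c))$ is semialgebraic by (S1). Apply (S3) to it, and let $\Omega_0$ be the union of the $n$-dimensional pieces. This set is open and semialgebraic. The other pieces have measure zero, so $\Omega_0$ has full measure and is dense.

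On $\Omega_0$, the function $\sigma_F$ is $C^2$, and the integer-valued function $j$ is continuous, hence locally constant. Since $\sigma_F(tc)=t\sigma_F(c)$ and $j(tc)=j(c)$ for $t>0$, all these properties also hold for

$$\Omega=\{tc:t>0,\ c\in\Omega_0\}.$$

*Step 2. The optimality conditions.* Fix $c\in\Omega$ and an open neighborhood $U\subset\Omega$ of $c$ on which $j$ is constant. For every $c'\in U$, the unique maximizer is $x_{c'}=\nabla\sigma_F(c')$, and it lies in $\mathcal M_c=\mathcal M^{j(c)}$. This proves (iv) and the second assertion of (iii).

Proposition 2.1, with $R>\operatorname{diam}F$, gives quadratic decay. Proposition 4.1 gives nondegeneracy and sharpness. Continuity of $N_F$ along $\mathcal M_c$ holds by construction, so (i) and (ii) are proved. Proposition 4.2 completes (iii). □

*Notes.* The first two sentences of the proof of Proposition 4.2, applied with $\mathcal M'=\mathcal M_c$, show that every point of $\mathcal M_c$ near $x_c$ solves a nearby problem. So the active manifold is locally the set of perturbed solutions.

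Facts (S1)–(S4) remain true with $C^k$ in place of $C^2$ for any finite $k\ge2$, and for sets definable in any o-minimal expansion of the real field [13]. The same proof therefore works for definable compact convex sets, with $C^k$ manifolds and a $C^{k-1}$ solution map.

The argument also gives the extension to unbounded sets in [1, Corollary 5.1].

**Corollary 5.1 (Unbounded Sets).** *Let $F\subset\mathbf R^n$ be nonempty, closed, convex, and semialgebraic. Then $F$ has a finite partition into semialgebraic $C^2$ manifolds such that properties (i)–(iv) hold for Lebesgue almost every $c$ with $\sigma_F(c)<\infty$. Here the inequality in (i) is asserted on each bounded subset of $F$, with $\delta$ depending on the subset.*

**Proof.** Let $D$ be the interior of the domain of $\sigma_F$. It is semialgebraic and invariant under positive scaling. The domain is convex, so it differs from $D$ by a set of measure zero. Maximizers exist for every $c\in D$. Repeat the proof of Theorem 5.1, applying (S3) on $D$ in Step 1 and letting $R$ be arbitrary in Step 2. None of the four propositions assumes that $F$ is bounded. □

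## References

Numbered results in [3], [4], and [5] refer to the arXiv versions.

[1] Bolte, J., A. Daniilidis, A. S. Lewis. 2011. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36** 55–70.

[2] Daniilidis, A., C. H. J. Pang. 2009. Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373.

[3] Drusvyatskiy, D., A. D. Ioffe, A. S. Lewis. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** 513–534. arXiv:1504.07694.

[4] Drusvyatskiy, D., A. S. Lewis. 2013. Semi-algebraic functions have small subdifferentials. *Math. Programming* **140** 5–29. arXiv:1004.0368.

[5] Drusvyatskiy, D., A. S. Lewis. 2014. Optimality, identifiability, and sensitivity. *Math. Programming* **147** 467–498. arXiv:1207.6628.

[6] Hare, W. L., A. S. Lewis. 2004. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* **11** 251–266.

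[7] Lewis, A. S. 2003. Active sets, nonsmoothness and sensitivity. *SIAM J. Optim.* **13** 702–725.

[8] Lewis, A. S. 2014. Nonsmooth optimization: Conditioning, convergence and semi-algebraic models. *Proc. Internat. Congress of Mathematicians, Seoul*, Vol. IV.

[9] Lewis, A. S., J. Liang. 2018. Partial smoothness and constant rank. arXiv:1807.03134.

[10] Pauwels, E. 2024. A note on stationarity in constrained optimization. arXiv:2402.09831.

[11] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

[12] Spingarn, J. E., R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** 425–430.

[13] van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge, UK.

[14] Wright, S. J. 1993. Identifiable surfaces in constrained optimization. *SIAM J. Control Optim.* **31** 1063–1079.
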